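# Exact convergence rates of operator GMRES for convection–diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic convergence of the operator GMRES method of Gilles and Townsend, without restarts and in exact arithmetic, for $-u''+\Lambda(bu'+cu)=f$ with $u(\pm1)=0$. The coefficients are real and bounded, and $b\not\equiv0$. If the problem is uniquely solvable, then the residuals satisfy $(k!\,\|r_k\|)^{1/k}\to\Lambda\ell/4$ for almost every right-hand side, in the sense of prevalence. Worst-case and ideal GMRES have the same limit. When $c=0$, the constant $\ell$ is the oscillation of $B=\int b$, plus the depth of its deepest well, plus the height of its highest hill. For almost every constant $c>0$ it is the total variation of $B$. When $c=0$ or $c>0$, we also find the worst-case convergence curve, on a logarithmic scale, as $\Lambda\to\infty$ with $k$ proportional to $\Lambda$.

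## 1. Introduction

Gilles and Townsend [8] developed Krylov methods that solve a two-point boundary value problem (BVP) by working with functions instead of a discretization. Indefinite integration is the preconditioner, and an orthogonal projection enforces the boundary conditions. They prove a geometric error bound for their conjugate gradient method. For GMRES they report experiments and remark that the convergence is hard to characterize. We ask which features of the differential equation set the speed of this GMRES iteration, and we answer the question for

$$\mathcal L_\Lambda u=-u''+\Lambda(bu'+cu)=f\quad\text{on }\Omega=(-1,1),\qquad u(\pm1)=0.\tag{1.1}$$

Throughout, $b,c\in L^\infty(\Omega)$ and $f\in L^2(\Omega)$ are real, $b\not\equiv0$, and $\Lambda>0$ is a Péclet number.

Let $\mathcal R\phi=\int_{-1}^x\phi$ and $\mathcal R^*\phi=\int_x^1\phi$. Let $\Pi$ be the orthogonal projection onto the space $\mathcal W_0$ of $L^2$ functions with mean zero. The preconditioned operator of [8] on $\mathcal W_0$ is

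$$\mathcal T=\Pi\mathcal R^*\mathcal L_\Lambda\mathcal R=I+\Lambda K,\qquad K=\Pi\mathcal R^*(b+c\mathcal R).$$

With $u=\mathcal Rv$, problem (1.1) is equivalent to $\mathcal Tv=r_0$, where $r_0=\Pi\mathcal R^*f$. (If $\mathcal R^*f\notin\mathcal W_0$, then [8] modifies $f$ first, whereas we project.) The GMRES residual $r_k$ minimizes $\|p(\mathcal T)r_0\|$ over polynomials of degree at most $k$ with $p(0)=1$. The worst-case and ideal [10] residuals are

$$E_k^{\rm wc}=\sup_{f\ne0}\frac{\|r_k\|}{\|r_0\|}\ \le\ E_k^{\rm id}=\min_p\|p(\mathcal T)\|.$$

We prove that there is a number $\ell=\ell(b,c)>0$ such that, whenever (1.1) is uniquely solvable,

$$\lim_{k\to\infty}(k!\,E_k^{\rm wc})^{1/k}=\lim_{k\to\infty}(k!\,E_k^{\rm id})^{1/k}=\frac{\Lambda\ell}{4}.\tag{1.2}$$

The same limit holds for almost every right-hand side (Theorem 3.4). To describe $\ell$, set $B(x)=\int_{-1}^xb$ and $\operatorname{osc}B=\max B-\min B$, and define

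$$\begin{aligned}D_{\rm well}&=\max_{x_1\le s\le x_2}\big[\min\{B(x_1),B(x_2)\}-B(s)\big],\\ D_{\rm hill}&=\max_{x_1\le s\le x_2}\big[B(s)-\max\{B(x_1),B(x_2)\}\big].\end{aligned}$$

These are the barrier heights that govern metastability for diffusions with drift $-b$ and $b$, respectively [7]. When $c=0$,

$$\ell=\operatorname{osc}B+D_{\rm well}+D_{\rm hill}.\tag{1.3}$$

For almost every constant $c>0$, however small, $\ell=\|b\|_{L^1}$ instead (Theorem 2.5). When $c=0$ or $c>0$, we also find the limit of $\Lambda^{-1}\log E_k^{\rm wc}$ as $\Lambda\to\infty$ with $k/\Lambda$ fixed (Theorem 4.1).

Neither the eigenvalues nor the decay of the singular values $\sigma_j(K)$ explains these formulas. Take $\Lambda=1$ and $c=0$, and let $b$ be constant on each of six equal subintervals, with the following values.

| | $b$ | $\operatorname{osc}B$ | $D_{\rm well}$ | $D_{\rm hill}$ | limit (1.2) | $\lim j\sigma_j(K)$ |
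|---|---|---|---|---|---|---|
| (E1) | $1,1,1,1,1,1$ | 2 | 0 | 0 | $1/2$ | $2/\pi$ |
| (E2) | $3,-3,3,3,-3,3$ | 2 | 1 | 1 | $1$ | $6/\pi$ |
| (E3) | $3,3,-3,-3,3,3$ | 2 | 2 | 2 | $3/2$ | $6/\pi$ |

The three operators have exactly the same eigenvalues, and the last two have the same singular value asymptotics. All three rates differ. A proof of (1.2) has to deal with three problems.

**Problem 1.** What replaces the spectrum? We use an interval $J$ that records the exponential growth of the numerator of the resolvent. Its length is $\ell$ (section 2).

**Problem 2.** How can one rule out every residual polynomial of a nonnormal operator? For a special right-hand side, we join several approximations generated by the Arnoldi process into one piecewise analytic function and apply Cauchy's formula (section 3.2).

**Problem 3.** That right-hand side depends on $k$, and in general ideal GMRES can be far from actual GMRES [17]. We pass to fixed right-hand sides through Gram determinants (section 3.3).

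Superlinear convergence for compact perturbations of the identity has a long history. Moret [15] proved that $\|r_k\|/\|r_0\|\le\prod_{j\le k}\sigma_j(\Lambda K)\sigma_j(\mathcal T^{-1})$, which bounds the limit by the last column of the table. Axelsson and Karátson [2] derived mesh-independent superlinear bounds for elliptic problems, and Blechta [4] extended Moret's approach to other splittings. Francesconi, Karátson, Lados, and Rowlett [6] recently examined the sharpness of singular value bounds for divergence-free convection, where the preconditioned operator is normal. The closest work in method is that of Nevanlinna [16] and Hyvönen and Nevanlinna [13], who bound the residual by the growth of the resolvent as a meromorphic function. Huhtanen and Nevanlinna [11] obtained lower bounds for perturbations of normal operators. Beckermann and Kuijlaars [3] described superlinear convergence curves for Hermitian matrices by potential theory. For general matrices, eigenvalues alone do not determine the residuals [9]. We know of no earlier result that gives the limit (1.2), or a matching lower bound, for a nonnormal class of BVPs.

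Section 2 constructs and computes $J$. Section 3 proves (1.2), and section 4 treats large $\Lambda$.

## 2. The resolvent of the preconditioned operator

We complexify all spaces. The letter $C$ denotes constants that may change from line to line.

### 2.1. Entire functions of exponential type

Call a scalar- or operator-valued entire function $g$ *admissible* if, for some $C_g\ge1$,

$$\|g(\mu)\|\le C_g\exp\big(C_g|\operatorname{Re}\mu|+C_g|\mu|^{1/2}\big).$$

For $g\not\equiv0$ put

$$\alpha(g)=-\limsup_{r\to\infty}\frac{\log\|g(-r)\|}r,\qquad\beta(g)=\limsup_{r\to\infty}\frac{\log\|g(r)\|}r.$$

Then $J(g)=[\alpha(g),\beta(g)]$ is a nonempty compact interval, the *indicator diagram* of $g$. For an interval $I$, write $h_I(\mu)=\max_{s\in I}s\operatorname{Re}\mu$.

We use two classical facts [5, Chaps. 5 and 6]. They extend to operators by taking scalar components. First, the Phragmén–Lindelöf principle in each half-plane gives

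$$\|g(\mu)\|\le C_g\exp\big(h_{J(g)}(\mu)+2C_g|\mu|^{1/2}\big).\tag{2.1}$$

Second, by Pólya's theorem, if $g=\sum g_j\mu^j$, then the Borel transform $\hat g(s)=\sum j!\,g_js^{-j-1}$ is analytic outside $J(g)$. For any contour around $J(g)$,

$$g(\mu)=\frac1{2\pi i}\oint e^{s\mu}\hat g(s)\,ds,\qquad g_j=\frac1{2\pi i}\oint\frac{s^j}{j!}\hat g(s)\,ds.\tag{2.2}$$

The next two lemmas are standard in spirit. They provide lower bounds away from the imaginary axis.

**Lemma 2.1.** *If $g\not\equiv0$ is scalar and admissible, then $\max_{k\le r\le2k}|g(r)|e^{-\beta(g)r}\ge e^{-o(k)}$ as $k\to\infty$.*

*Proof.* By (2.1), the function $F(\mu)=g(\mu)e^{-\beta(g)\mu-3C_g\sqrt\mu}/C_g$ satisfies $|F|\le1$ for $\operatorname{Re}\mu>0$. Suppose that $|F|\le e^{-\eta k}$ on $[k,2k]$ for some $\eta>0$ and arbitrarily large $k$. In the half-plane slit along $[1,2]$, the harmonic measure of the slit at $r\in(0,1)$ is at least $c_0r$, for an absolute constant $c_0>0$. After scaling, the two-constants theorem gives $\log|F(r)|\le-c_0\eta r$ for $0<r<k$, and hence for all $r>0$. This contradicts the definition of $\beta(g)$. ∎

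**Lemma 2.2.** *Let $0<\epsilon<1$ and $A\ge2$. There is a constant $C_{\epsilon,A}$ with the following property. Suppose that $F$ is analytic with $|F|\le1$ for $\operatorname{Re}\mu>0$, and that $\max_{[k,2k]}|F|\ge e^{-m}$. Then there is a polynomial $Z$ of degree at most $C_{\epsilon,A}m$, with $Z(0)=1$ and all zeros in $|\mu|\le2Ak$, such that*

- *$|Z|\le e^{C_{\epsilon,A}m}$ for $|\mu|\le Ak$;*
- *$Z/F$ is analytic and $|Z/F|\le e^{C_{\epsilon,A}m}$ on $\{\operatorname{Re}\mu\ge\epsilon k,\ |\mu|\le Ak\}$.*

*Proof.* Scale so that $k=1$, and choose $\mu_*\in[1,2]$ with $|F(\mu_*)|\ge e^{-m}$. Let $\zeta_1,\dots,\zeta_\nu$ be the zeros of $F$ in $U=\{\operatorname{Re}\mu>\epsilon/2,\ |\mu|<2A\}$, and set $\mathsf B(\mu)=\prod(\mu-\zeta_i)/(\mu+\bar\zeta_i)$. Then $|F/\mathsf B|\le1$. At $\mu_*$, each factor of $\mathsf B$ has modulus at most a constant $\vartheta(\epsilon,A)<1$, so $\nu\le Cm$.

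The function $-\log|F/\mathsf B|$ is nonnegative and harmonic in $U$, and it is at most $m$ at $\mu_*$. Harnack's inequality bounds it by $Cm$ on the stated set. Take $Z=\prod(1-\mu/\zeta_i)$. Both $|Z|$ and $|Z/\mathsf B|$ are at most $(1+2A/\epsilon)^\nu$ for $|\mu|\le A$. ∎

### 2.2. The interval associated with a BVP

The singular values of $\Pi\mathcal R^*$ are $2/(\pi j)$, so $K$ is compact and $\sigma_j(K)\le C/j$. For $\mu\in\mathbb C$, let $y_\pm(x;\mu)$ solve $y''=\mu(by'+cy)$ with

$$y_-(-1)=y_+(1)=0,\qquad y_-'(-1)=-y_+'(1)=1.$$

Define

$$\Delta(\mu)=\tfrac12y_-(1;\mu),\qquad\Gamma(x,s;\mu)=\tfrac12\,y_-(\min\{x,s\})\,y_+(\max\{x,s\})\,e^{\mu(B(1)-B(s))}.$$

We have $\Delta(0)=1$, and $I+\mu K$ is invertible exactly when $\Delta(\mu)\neq0$. In that case $\Gamma/\Delta$ is the Green's function of $\mathcal L_\mu$.

Let $M(\mu):L^2(\Omega)\to\mathcal W_0$ have kernel $\partial_x\Gamma$, and set $N(\mu)=\Delta(\mu)I-\mu M(\mu)(b+c\mathcal R)$. These functions are entire, and

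$$N(\mu)=\Delta(\mu)(I+\mu K)^{-1},\qquad M(\mu)=N(\mu)\Pi\mathcal R^*.\tag{2.3}$$

Put $L_\pm=\int_\Omega(\pm b)_+$, where $t_+=\max\{t,0\}$.

**Lemma 2.3.** *The functions $\Delta$, $M$, $N$, and $\Gamma(x,s;\cdot)$ are admissible, the last uniformly in $x$ and $s$. Moreover,*

$$J(\Delta)\subset J(M)=J(N)\subset[-L_-,L_+].$$

*Proof.* Let $\xi=\operatorname{Re}\mu$ and $m=(1+|\mu|)^{1/2}$. For a solution $y$, the function $Q=m^2|y|^2+|y'|^2$ satisfies

$$\pm Q'\le\big(2(\pm\xi b)_++(1+\|c\|_\infty)m\big)Q.$$

Apply Gronwall's inequality forward to $y_-$ and backward to $y_+$. Since $(-\xi b)_++\xi b=(\xi b)_+$, we obtain

$$|\Delta|+|\Gamma|+|\partial_x\Gamma|\le C\exp\Big(\int_\Omega(\xi b)_++(1+\|c\|_\infty)m\Big).\tag{2.4}$$

This bound also holds for complex $c$. The integral equals $h_{[-L_-,L_+]}(\mu)$, which gives admissibility and the last inclusion.

From $(I+\mu K)M=\Delta\,\Pi\mathcal R^*$ we get $|\Delta|\le C(1+|\mu|)\|M\|$. Hence $\|N\|\le C(1+|\mu|)\|M\|$. Finally, $\|M\|\le C\|N\|$ by (2.3). ∎

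The quantities that govern GMRES are

$$J=[\alpha,\beta]=J(N),\qquad\ell=\beta-\alpha,\qquad D=\beta-\beta(\Delta)\ge0.$$

One right-hand side has a special role. Define

$$f^\flat=b+(1+x)c,\qquad v^\flat=\Pi\mathcal R^*f^\flat,\qquad\lambda(v)=(Kv)(-1).$$

The functional $\lambda$ is bounded because $K$ maps $\mathcal W_0$ boundedly into $H^1(\Omega)$.

**Lemma 2.4.** *For all $\mu$,*

$$\mu^2\lambda\big(N(\mu)v^\flat\big)+\big(1-\mu v^\flat(-1)\big)\Delta(\mu)=1.$$

*In particular, $0\in J$.*

*Proof.* The function $u=(1+x)\Delta-y_-$ vanishes at $\pm1$ and satisfies $\mathcal L_\mu u=\mu\Delta f^\flat$. Therefore $\mu Nv^\flat=u'=\Delta-y_-'$. Since $\mu KN=\Delta I-N$, we find that $\mu^2KNv^\flat=\mu\Delta v^\flat-\Delta+y_-'$. Evaluate this at $x=-1$. The resulting identity gives $1\le C(1+|\mu|)^2\|N(\mu)\|$, so $\alpha\le0\le\beta$. ∎

### 2.3. Computing the interval from the coefficients

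**Theorem 2.5.** *Let $b,c\in L^\infty(\Omega)$ be real, with $b\not\equiv0$.*

1. *We have $\operatorname{osc}B\le\ell\le\|b\|_{L^1}$. In particular, $\ell=\|b\|_{L^1}$ if $b$ does not change sign.*
2. *If $c=0$, then $\ell=\operatorname{osc}B+D_{\rm well}+D_{\rm hill}$ and $D=D_{\rm well}$.*
3. *If $c>0$ almost everywhere, then $D=0$. Moreover, $\ell(b,\gamma c)=\|b\|_{L^1}$ for all $\gamma>0$ outside a set of logarithmic capacity zero, and so for Lebesgue almost every $\gamma>0$.*

*In cases 2 and 3, $\Delta(r)>0$ for $r>0$, and $r^{-1}\log\Delta(r)\to\beta(\Delta)$ as $r\to\infty$.*

*Proof.* (1) The upper bound is in Lemma 2.3. For the lower bound, fix $x,s\in\Omega$. An average of $\Gamma(x,\cdot\,;\mu)$ over a small interval around $s$ has the form $(\mathcal RM(\mu)f)(x)$, so its diagram lies in $J$. These averages are uniformly admissible, so (2.1) passes to the limit and gives

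$$J(\Gamma(x,s;\cdot))\subset J.\tag{2.5}$$

Now $\Gamma(x,s;\mu)=e^{\mu(B(x)-B(s))}\Gamma(s,x;\mu)$, and $\Gamma(x,s;0)\ne0$. Thus $J$ contains a nonempty set and its translate by $B(x)-B(s)$.

(2) When $c=0$, we have $\Delta(\mu)=\frac12\int_\Omega e^{\mu B}$ and

$$\Gamma(x,s;\mu)=\frac12\int_{-1}^{\min\{x,s\}}\int_{\max\{x,s\}}^1e^{\mu(B(x_1)-B(s)+B(x_2))}\,dx_2\,dx_1.$$

Let $S$ be the interval $\{B(x_1)-B(s)+B(x_2):x_1\le s\le x_2\}$. Differentiating gives $|\partial_x\Gamma|\le e^{h_S(\mu)}$, so $J\subset S$. Each $\Gamma(s,s;\cdot)$ is the Laplace transform of a positive measure, so its diagram is the convex hull of the support of that measure. Hence (2.5) gives $S\subset J$.

Writing $B(x_1)+B(x_2)$ as a maximum plus a minimum shows that $\max S\le\max B+D_{\rm well}$. For the reverse inequality, take a triple that attains $D_{\rm well}$ and a maximum point $x_*$ of $B$. Replace $x_1$ by $x_*$ if $x_*\le s$, and replace $x_2$ by $x_*$ otherwise. Thus $\beta=\max B+D_{\rm well}$, and in the same way $\alpha=\min B-D_{\rm hill}$. Finally, $r^{-1}\log\Delta(r)\to\max B$.

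(3) Let $r>0$ and $y=y_-(\cdot\,;r)$. From $(e^{-rB}y')'=rce^{-rB}y$ we see that $y'\ge e^{rB}$. The same identity gives, for $-1<x<x'$,

$$y(x')\ge y(x)\max\Big\{1,\ r\iint_{x<x_1<x_2<x'}c(x_1)e^{r(B(x_2)-B(x_1))}\,dx_1\,dx_2\Big\}.$$

So $m(x)=\liminf_{r\to\infty}r^{-1}\log y(x)$ satisfies $m(x)\ge0$ and $m(x')\ge m(x)+(B(x')-B(x))_+$. Summing over partitions gives $m(1)\ge L_+$. Together with Lemma 2.3, this shows that $r^{-1}\log\Delta(r)\to L_+=\beta$. In particular, $D=0$.

Write $\Delta_\gamma$ for the function associated with $(b,\gamma c)$, where $\gamma\in\mathbb C$. The functions $u_n(\gamma)=n^{-1}\log|\Delta_\gamma(-n)|$ are subharmonic, and $u_n(\gamma)\le L_-+C(1+|\gamma|)n^{-1/2}$ by (2.4). The preceding argument, applied to $(-b,c)$, gives $u_n(-1)\to L_-$.

We use the Brelot–Cartan theorem [18, Sec. 3.4]. It states that the upper limit of a sequence of subharmonic functions, locally uniformly bounded above, has a subharmonic upper semicontinuous regularization and agrees with it outside a set of capacity zero. Here the regularization is at most $L_-$ and equals $L_-$ at $-1$, so it is constant. Hence $J(\Delta_\gamma)=[-L_-,L_+]$ for all $\gamma>0$ outside a set of capacity zero, and Lemma 2.3 completes the proof. ∎

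We can now verify the claims about (E1)–(E3). In each case $B$ carries $dx/2$ to the uniform distribution on $[0,2]$. Thus $\Delta(\mu)=(e^{2\mu}-1)/(2\mu)$, and $K$ has the eigenvalues $\pm i/(\pi j)$, $j\ge1$. Since $|b|$ is constant, $K$ is $|b|\,\Pi\mathcal R^*$ composed with an isometry onto a subspace of codimension one. Therefore $2|b|/(\pi(j+1))\le\sigma_j(K)\le2|b|/(\pi j)$.

The constant $\ell$ can be discontinuous in $c$. For $b=\cos(m\pi x)$ with an integer $m\ge2$, we get $\ell=6/(\pi m)$ when $c=0$, but $\ell=4/\pi$ for almost every constant $c>0$. The exceptional role of $c=0$ recalls the resonance at turning points found by Ackerberg and O'Malley [1].

## 3. Convergence theory for the preconditioned GMRES method

Both the upper and the lower bound involve the function

$$\Theta(k,\Lambda)=\max_{u\ge0}\Big[ku-\frac{\ell\Lambda}2(\cosh u-1)\Big].$$

It increases with $k$, and the maximum is attained where $\sinh u=2k/(\ell\Lambda)$. For fixed $\Lambda$, Stirling's formula gives

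$$e^{\Theta(k,\Lambda)}=k!\,\big(4/(\ell\Lambda)\big)^ke^{o(k)}.\tag{3.1}$$

### 3.1. Residual polynomials from Chebyshev polynomials

Nevanlinna [16] obtains residual polynomials by truncating the Taylor series of a denominator of the resolvent. We combine these truncations using the coefficients of a Chebyshev polynomial on $J$.

**Lemma 3.1.** *There are real polynomials $q_k$, of degree $k\ge1$ and with leading coefficient $\frac12k!(4/\ell)^k$, such that for every $\eta>0$,*

$$\|q_k(-K)\|\le C_\eta e^{\eta k}.$$

*If $\sinh\eta\le2k/(\ell\Lambda)$, then also*

$$|q_k(1/\Lambda)|\ge\tfrac12|\Delta(\Lambda)|e^{\Theta(k,\Lambda)-\beta\Lambda}-C_\eta\Lambda e^{\eta k}.$$

*Proof.* Write $s(u)=\frac{\alpha+\beta}2+\frac\ell2\cosh u$, and let $\phi$ be the Chebyshev polynomial with $\phi(s(u))=\cosh ku$. Let $\mathcal E$ be the ellipse with foci $\alpha,\beta$ that passes through $s(\eta)$. Then $|\phi|\le e^{\eta k}$ on and inside $\mathcal E$. Define

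$$\psi(s)=\frac1{2\pi i}\oint_{\mathcal E}\phi(s+\zeta)\hat\Delta(\zeta)\,d\zeta,\qquad q_k(z)=\sum_{j=0}^k\psi^{(j)}(0)z^j.$$

These polynomials do not depend on $\eta$. The leading coefficient is as stated because $\Delta(0)=1$.

If $\phi$ is replaced by $s^n/n!$, this construction gives $q(z)=\sum_{i\le n}\Delta_iz^{n-i}$. By (2.3), $q(-K)$ is then the $n$th Taylor coefficient of $N$. Linearity and (2.2) yield

$$q_k(-K)=\frac1{2\pi i}\oint_{\mathcal E}\phi(s)\hat N(s)\,ds,$$

which proves the first bound.

Next,

$$q_k(1/\Lambda)=\Lambda\int_0^\infty\psi(s)e^{-\Lambda s}ds=\frac\Lambda{2\pi i}\oint_{\mathcal E}\hat\Delta(\zeta)\int_\zeta^{+\infty}\phi(s)e^{-\Lambda(s-\zeta)}\,ds\,d\zeta.$$

Split the inner integral at $s(\eta)$. The segment from $\zeta$ to $s(\eta)$ lies in the ellipse, and $\operatorname{Re}(s-\zeta)\ge0$ on it. This part therefore contributes at most $C_\eta\Lambda e^{\eta k}$. By (2.2), the rest equals $\Delta(\Lambda)\,\Lambda\int_{s(\eta)}^\infty\phi(s)e^{-\Lambda s}ds$. Since $\phi$ is positive and increasing beyond $\beta$, its modulus is at least $\frac12|\Delta(\Lambda)|e^{ku-\Lambda s(u)}$ for every $u\ge\eta$. Choose the maximizing $u$. ∎

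The residual polynomial $p(z)=q_k((1-z)/\Lambda)/q_k(1/\Lambda)$ shows that

$$E_k^{\rm id}\le\|q_k(-K)\|\,/\,|q_k(1/\Lambda)|.\tag{3.2}$$

For real $v\in\mathcal W_0$, let $\rho_k=\rho_k(v)$ be the minimum of $\|q(K)v\|$ over monic polynomials $q$ of degree $k$. Normalizing the polynomials in Lemma 3.1 gives, for some $C_1\ge1$,

$$\rho_k\le e^{o(k)}\frac{(\ell/4)^k}{k!}\|v\|,\qquad\rho_{j+m}\le\frac{C_1^m}{m!}\rho_j\quad(j,m\ge0).\tag{3.3}$$

### 3.2. A lower bound for a restricted right-hand side

Apply $k$ steps of the Arnoldi process to $K$ and $v$. This gives a quasimatrix $\mathcal Q_k$ with orthonormal columns and the Hessenberg matrix $H_k=\mathcal Q_k^*K\mathcal Q_k$. Set

$$d_k(\mu)=\det(I+\mu H_k),\qquad P_k(\mu)=\|v\|\,\mathcal Q_k\operatorname{adj}(I+\mu H_k)e_1.$$

If the process terminates early, use the last available matrix. If $v=0$, take $d_k=1$ and $P_k=0$.

The last entry of $\operatorname{adj}(I+\mu H_k)e_1$ is $(-\mu)^{k-1}\prod_{j<k}h_{j+1,j}$, and $\rho_k=\|v\|\prod_{j\le k}h_{j+1,j}$. The Arnoldi relation thus gives $(I+\mu K)P_k=d_kv+\mu^kw$ for a vector $w$ with $\|w\|=\rho_k$. Multiplying by $N$, we obtain

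$$\Delta P_k-d_kNv=\mu^kNw.\tag{3.4}$$

Determinants and adjugates are bounded by products of singular values, and $\sigma_j(H_k)\le\sigma_j(K)\le C/j$. Hence

$$|d_k(\mu)|,\ \frac{\|P_k(\mu)\|}{\|v\|}\ \le\ \prod_{j=1}^k\Big(1+\frac{C|\mu|}j\Big)\ \le\ \frac{C_2^k|\mu|^k}{k!},\tag{3.5}$$

where the last inequality holds for $|\mu|\ge k$.

If $\rho_k>0$, then the polynomials $\det(zI-H_j)/\rho_j$, $0\le j\le k$, are orthonormal for the inner product $\langle q(K)v,\tilde q(K)v\rangle$. GMRES with $r_0=v$ minimizes the associated norm subject to $q(-1/\Lambda)=1$. Therefore

$$\|r_k\|^{-2}=\sum_{j=0}^k\Big(\frac{|d_j(\Lambda)|}{\Lambda^j\rho_j}\Big)^2.\tag{3.6}$$

We now choose the starting vector. For each $n$, the operators $e^{-(\beta-1/n)r}M(r)$ and $e^{(\alpha+1/n)r}M(-r)$ are unbounded in norm as $r\to\infty$. Two applications of the Banach–Steinhaus theorem, for this countable collection of families, give real $f^\sharp\in L^2(\Omega)$ and $\chi\in\mathcal W_0$ with

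$$J\big(\langle M(\cdot)f^\sharp,\chi\rangle\big)=J.$$

Fix them, and put

$$v^\sharp=\Pi\mathcal R^*f^\sharp,\qquad v_t=v^\flat+tv^\sharp,\qquad0\le t\le1.$$

We take $t$ exponentially small. Near the imaginary axis, the identity of Lemma 2.4 then survives the perturbation. Farther from that axis, $v^\sharp$ supplies the full growth of $N$.

**Proposition 3.2.** *Let $0<\eta<1$ and $Y\ge1$. There is $\tau>0$ such that, for every $\tau'\in(0,\tau)$, all sufficiently large $k$, and all $t\in[e^{-\tau k},e^{-\tau'k}]$, the starting vector $v_t$ satisfies*

$$\rho_k\ge e^{-\eta k}\frac{(\ell/4)^k}{k!}\tag{3.7}$$

*and*

$$\frac{|d_k(\Lambda)|}{\Lambda^k\rho_k}\le e^{\eta k}\big(1+e^{\Theta(k,\Lambda)-D\Lambda}\big),\qquad k/Y\le\Lambda\le Yk.\tag{3.8}$$

*Proof.* We choose parameters in the order $\delta,A,\tau,\epsilon$, with $0<\delta\le1/(4Y)$ and $A\ge\max\{4Y,4/\ell\}$. All estimates are for $|\mu|\le Ak$. The constants in $O(\delta k)$ depend only on $b$, $c$, and $Y$. Terms $o(k)$ are uniform in $t,\mu,\Lambda$ and are absorbed into $O(\delta k)$ for large $k$. Since $\delta$ is arbitrary, it suffices to prove both bounds with $O(\delta k)$ in place of $\eta k$. Write $d=d_k$.

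*Step 1: Two scalar approximations.* Define

$$\begin{aligned}g_0&=\mu^2\lambda(Nv_t)+(1-\mu v^\flat(-1))\Delta,&g_1&=\langle Nv_t,\chi\rangle,\\ p_0&=\mu^2\lambda(P_k)+(1-\mu v^\flat(-1))d,&p_1&=\langle P_k,\chi\rangle.\end{aligned}$$

By (3.4) and (2.1),

$$|\Delta p_i-dg_i|\le\rho_k|\mu|^ke^{h_J(\mu)+o(k)},\qquad i=0,1.\tag{3.9}$$

By Lemma 2.4, $g_0=1+t\mu^2\lambda(Nv^\sharp)$. Also $p_0(0)=g_0(0)=1$.

*Step 2: A weight.* We use Hermite's integral from the Padé approximation of the exponential. Let $n=\lceil(1+\delta)k\rceil$ and

$$V(s)=(s-\alpha)^n(\beta-s)^n,\qquad\omega(\mu)=\int_Je^{\mu s}V(s)\,ds\Big/\int_JV(s)\,ds.$$

Then $\omega(0)=1$ and $|\omega|\le e^{h_J}$. Rodrigues' formula gives $|V^{(n)}|\le n!\,\ell^n$ on $J$, while $\int_JV\ge\ell(\ell/2)^{2n}/(2n+1)$. Integrating by parts $n$ times yields

$$|\omega(\mu)|\le(2n+1)\,n!\,\big(4/(\ell|\mu|)\big)^ne^{h_J}.$$

Together, the two bounds say that $|\omega|\le e^{h_J+o(k)}\min\{1,(\mu_0/|\mu|)^n\}$, where $\mu_0=4n/(e\ell)<3k/\ell$. Therefore

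$$|\mu|^k|\omega(\mu)|\le k!\,(4/\ell)^ke^{h_J+O(\delta k)}\times\begin{cases}1,&|\mu|\le Ak,\\ (3/(\ell A))^{\delta k},&|\mu|=Ak.\end{cases}\tag{3.10}$$

*Step 3: Removing zeros.* Write $g_1=g^\flat+tg^\sharp$, where $g^\flat=\langle Nv^\flat,\chi\rangle$ and $J(g^\sharp)=J$. We claim that, if $\tau$ is small,

$$\max_{k\le r\le2k}|g_1(r)|e^{-\beta r}\ge e^{-\tau k-o(k)}.$$

If $g^\flat\equiv0$, this follows from Lemma 2.1 for $g^\sharp$. It follows in the same way if $\beta(g^\flat)<\beta$ and $2\tau<\beta-\beta(g^\flat)$. If $\beta(g^\flat)=\beta$, it follows from Lemma 2.1 for $g^\flat$, because $t\le e^{-\tau'k}$. The corresponding claim holds on the negative axis.

By (2.1), $F=g_1e^{-\beta\mu-C\sqrt\mu}/C$ is bounded by one in the right half-plane, with $C\ge1$ independent of $t$. Apply Lemma 2.2 with parameters $\delta,A$ and with $m=2\tau k$. Do the same in the left half-plane, and let $Z_1$ be the product of the two polynomials. Reduce $\tau$ until $4C_{\delta,A}\tau\log(8A/\delta)\le\delta$. Then

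$$\deg Z_1\le\frac{\delta k}{\log(8A/\delta)},\qquad|Z_1|\le e^{\delta k},\qquad\Big|\frac{Z_1}{g_1}\Big|\le e^{-h_J+\delta k}\ \text{ for }|\operatorname{Re}\mu|\ge\delta k.$$

Set $\epsilon=\min\{\delta/2,\tau'/(2\ell)\}$. Since $0\in J$, we have $0\le h_J\le\ell|\operatorname{Re}\mu|$. For $|\operatorname{Re}\mu|\le\epsilon k$, it follows that $|g_0-1|\le e^{-\tau'k/2+o(k)}\le1/2$.

Finally, apply Lemmas 2.1 and 2.2 to $\Delta$ in both half-planes, with parameters $\epsilon,A$ and with $m=o(k)$. This gives a polynomial $Z_\Delta$ of degree $o(k)$ with

$$|Z_\Delta|\le e^{o(k)},\qquad|Z_\Delta/\Delta|\le e^{\ell|\operatorname{Re}\mu|+o(k)}\ \text{ for }|\operatorname{Re}\mu|\ge\epsilon k.$$

Put $Z=Z_1Z_\Delta$.

*Step 4: Cauchy's formula.* The four chords $\operatorname{Re}\mu=\pm\epsilon k,\pm\delta k$ cut the disk into five pieces. Define

$$\Psi=\begin{cases}Zp_0/g_0,&|\operatorname{Re}\mu|<\epsilon k,\\ Zd/\Delta,&\epsilon k<|\operatorname{Re}\mu|<\delta k,\\ Zp_1/g_1,&|\operatorname{Re}\mu|>\delta k.\end{cases}$$

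Each expression is analytic on the closure of its piece, and $\Psi(0)=1$.

On the circle $|\mu|=Ak$, Step 3 and (3.5) give $|\Psi|\le C_2^k|\mu|^ke^{-h_J+O(\delta k)}/k!$. By (3.10), $|\Psi\omega|\le C_3^k(3/(\ell A))^{\delta k}$ there, with $C_3$ independent of $A$ and $\tau$. We fix $A$ so large that this is at most $2^{-k}$.

Across a chord, the jump of $\Psi$ is $\pm(Z_1/g_i)(Z_\Delta/\Delta)(\Delta p_i-dg_i)$ with $i=0$ or $1$. On the chords, $h_J=O(\delta k)$. So (3.9) and (3.10) bound the jump of $\Psi\omega$ by $e^{O(\delta k)}X$, where

$$X=\rho_k\,k!\,(4/\ell)^k.$$

Add Cauchy's formulas for the five pieces. At every point of the disk at distance at least $\epsilon k$ from the circle and the chords,

$$|\Psi\omega|\le C'_{\epsilon,A}\big(2^{-k}+e^{O(\delta k)}X\big).$$

At $\mu=0$, the left side is one. Hence $X\ge e^{-O(\delta k)}$, which proves (3.7). It also follows that $|\Psi\omega|\le e^{O(\delta k)}X$ at all such points.

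*Step 5: The value at $\Lambda$.* The disk $|\mu-\Lambda|\le\delta k$ consists of such points and lies in the rightmost piece. On it,

$$Zd=\Delta\Psi-(Z/g_1)(\Delta p_1-dg_1),\qquad|\omega(\mu)|\le\omega(\Lambda)e^{\ell\delta k}.$$

Using (2.1) for $\Delta$, together with (3.9) and Step 3, we get

$$|Zd\omega|\le e^{O(\delta k)}\big(e^{\beta(\Delta)\Lambda}X+\rho_k\Lambda^k\omega(\Lambda)\big).\tag{3.11}$$

Let $\zeta_1,\dots,\zeta_\nu$ be the zeros of $Z$. By Chebyshev's bound for monic polynomials, some $r\in[0,\delta k]$ satisfies $\prod_i\big|r-|\zeta_i-\Lambda|\big|\ge(\delta k/4)^\nu$. On the circle $|\mu-\Lambda|=r$ we then have $|Z|\ge(\delta/(8A))^\nu\ge e^{-O(\delta k)}$. By the maximum principle, $|d(\Lambda)|\omega(\Lambda)$ also obeys the bound (3.11).

It remains to estimate $\omega(\Lambda)$ from below. Let $\sinh u=2k/(\ell\Lambda)$, $x_*=e^{-u}$, and $s_*=\frac{\alpha+\beta}2+\frac\ell2x_*$. The number $x_*$ stays in a compact subset of $(0,1)$ determined by $Y$ and $\ell$. Restricting the integral that defines $\omega$ to $[s_*-1/k,s_*]$ gives

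$$\omega(\Lambda)\ge e^{-O(\delta k)}(1-x_*^2)^ke^{\Lambda s_*}=e^{-O(\delta k)}\Big(\frac{4k}{e\ell\Lambda}\Big)^ke^{\beta\Lambda-\Theta(k,\Lambda)}.$$

The equality uses $1-x_*^2=2e^{-u}\sinh u$ and $x_*=\cosh u-\sinh u$. Dividing the bound for $|d(\Lambda)|\omega(\Lambda)$ by $\rho_k\Lambda^k\omega(\Lambda)$ proves (3.8). ∎

A single value of $t$ serves for almost all of the first $k$ steps.

**Corollary 3.3.** *Let $0<\eta<1$ and $Y\ge1$. For all large $k$ there is $t\in[0,1]$ such that, for the starting vector $v_t$,*

- *(3.7) and (3.8) hold with $k$ replaced by any integer $j\in[\eta k,k]$;*
- *$j!\,\rho_j\ge C_4^{-\eta k}$ for $0\le j<\eta k$, where $C_4$ depends only on $b$ and $c$.*

*Proof.* Take $\tau'=\eta\tau$ and $t=e^{-\eta\tau k}$. For $j\in[\eta k,k]$ we have $e^{-\tau j}\le t\le e^{-\tau'j}$, so Proposition 3.2 applies. For $j<j_0=\lceil\eta k\rceil$, (3.3) and $\binom{j_0}j\le2^{j_0}$ give

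$$j!\,\rho_j\ge(2C_1)^{-j_0}j_0!\,\rho_{j_0}\ge\big(\ell/(8eC_1)\big)^{j_0}.\qquad∎$$

### 3.3. General right-hand sides

One cannot expect the same rate for every $f$, because GMRES terminates when $r_0$ lies in a finite-dimensional invariant subspace. We prove that the rate holds almost everywhere on every line parallel to one fixed direction. This is prevalence in the sense of Hunt, Sauer, and Yorke [12].

**Theorem 3.4.** *Let $b,c\in L^\infty(\Omega)$ be real with $b\not\equiv0$, and let $\Lambda>0$ be such that (1.1) is uniquely solvable. Then (1.2) holds. Moreover, there is a real $f_*\in L^2(\Omega)$, independent of $\Lambda$, with the following property. For every real $f\in L^2(\Omega)$ and Lebesgue almost every $t\in\mathbb R$, the residuals for the right-hand side $f+tf_*$ satisfy*

$$\lim_{k\to\infty}\big(k!\,\|r_k\|\big)^{1/k}=\frac{\Lambda\ell}4.$$

*Proof.* Since $\Delta(\Lambda)\ne0$, Lemma 3.1, (3.1), and (3.2) give $\limsup(k!E_k^{\rm id})^{1/k}\le\Lambda\ell/4$. It remains to prove the lower bound for the stated right-hand sides, which also gives it for $E_k^{\rm wc}$ and $E_k^{\rm id}$.

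Consider the scaled Gram determinant

$$G_k(v)=\det\big(i!\,j!\,\langle K^iv,K^jv\rangle\big)_{i,j=0}^k=\prod_{j=0}^k\big(j!\,\rho_j(v)\big)^2.$$

It is a homogeneous polynomial of degree $2k+2$ in $v$. Letting $\eta\to0$ in Corollary 3.3 shows that $\max_{0\le t\le1}G_k(v_t)\ge(\ell/4)^{k^2}e^{-o(k^2)}$.

We use the following consequence of the Borel–Cantelli lemma. Given a nonzero polynomial of degree at most $2k+2$ for each large $k$, almost every real $t$ is at distance at least $k^{-3}$ from the zeros of the $k$th polynomial for all large $k$.

First apply this to $t\mapsto G_k(v_t)$. Factoring the polynomial shows that, for almost every $t\in[0,1]$ and all large $k$,

$$G_k(v_t)\ge(1+k^3)^{-2k-2}\max_{0\le t'\le1}G_k(v_{t'}).$$

Fix one such value $t_*$, and put $f_*=f^\flat+t_*f^\sharp$ and $v_*=v_{t_*}$.

Now let $f$ be arbitrary. The polynomial $t\mapsto G_k(\Pi\mathcal R^*f+tv_*)$ has leading coefficient $G_k(v_*)$. For almost every $t$, its value is therefore at least $k^{-6k-6}G_k(v_*)$ for all large $k$. Fix such a $t$, let $r_0=\Pi\mathcal R^*f+tv_*$, and define

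$$a_j=\log\big(j!\,\rho_j(r_0)\big)-j\log(\ell/4).$$

What we have proved, together with (3.3), gives

$$\sum_{j\le k}a_j\ge-o(k^2),\qquad a_j\le o(j),\qquad a_{j+m}\le a_j+\log\binom{j+m}m+Cm.$$

Suppose that $a_j\le-\eta j$ for some $\eta>0$ and infinitely many $j$. For a sufficiently small $\delta>0$, the third inequality gives $a_i\le-\eta j/2$ for $j\le i\le(1+\delta)j$. The second inequality then gives $\sum_{i\le(1+\delta)j}a_i\le-\eta\delta j^2/2+o(j^2)$, contradicting the first. Hence $a_j=o(j)$.

Finally, $|d_j(\Lambda)|\le e^{o(j)}$ for fixed $\Lambda$, by the first inequality in (3.5). Substitution in (3.6) gives $\|r_k\|^{-1}\le k!\,(4/(\ell\Lambda))^ke^{o(k)}$. ∎

## 4. Convection-dominated problems

Theorem 3.4 fixes $\Lambda$ and lets $k$ grow. When $\Lambda$ is large, the earlier part of the iteration is also of interest. An initial phase of slow convergence is familiar for discretized convection–diffusion problems; see Liesen and Strakoš [14]. For the preconditioned operator iteration, we can determine its length on the exponential scale. Define

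$$\theta(\kappa)=\Theta(\kappa,1)=\kappa\operatorname{arcsinh}\frac{2\kappa}\ell+\frac\ell2-\sqrt{\kappa^2+\frac{\ell^2}4}.$$

**Theorem 4.1.** *Let $b,c\in L^\infty(\Omega)$ be real with $b\not\equiv0$. Suppose that $\Lambda\to\infty$ and $k/\Lambda\to\kappa\in(0,\infty)$, through values for which $\Lambda^{-1}\log|\Delta(\Lambda)|\to\beta(\Delta)$. This last condition is automatic if $c=0$ or if $c>0$ almost everywhere. Then*

$$\lim\frac{\log E_k^{\rm wc}}\Lambda=\lim\frac{\log E_k^{\rm id}}\Lambda=-\big(\theta(\kappa)-D\big)_+.$$

*Proof.* Note that $\Theta(k,\Lambda)=\Lambda\theta(k/\Lambda)$. If $\theta(\kappa)\le D$, the upper bound is $E_k^{\rm id}\le1$. Otherwise, for small $\eta$, Lemma 3.1 gives $|q_k(1/\Lambda)|\ge e^{(\theta(\kappa)-D)\Lambda-o(\Lambda)}$. Use (3.2) and let $\eta\to0$.

For the lower bound, fix $0<\eta<\min\{1,1/\kappa\}$. Choose $Y$ so that eventually $j/Y\le\Lambda\le Yj$ for all $j\in[\eta k,k]$. Take $r_0=v_t$ from Corollary 3.3. For $j\in[\eta k,k]$, (3.8) and the monotonicity of $\Theta$ give

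$$\frac{|d_j(\Lambda)|}{\Lambda^j\rho_j}\le e^{\eta k}\big(1+e^{\Theta(k,\Lambda)-D\Lambda}\big).$$

For $j<\eta k$ we have $\Lambda\ge j$. So (3.5) bounds the same quotient by $C_2^j/(j!\rho_j)\le e^{C\eta k}$, with $C$ independent of $\eta$. By (3.6),

$$\|r_k\|^{-1}\le\sqrt{k+1}\;e^{C\eta k}\big(1+e^{\Theta(k,\Lambda)-D\Lambda}\big).$$

The norms $\|v_t\|$ are bounded, so letting $\eta\to0$ finishes the proof. ∎

Since $\theta$ is continuous and strictly increasing, and $E_k^{\rm wc}$ does not increase with $k$, Theorems 2.5 and 4.1 give an iteration count.

**Corollary 4.2.** *Let $b\not\equiv0$ and $\sigma>0$, and suppose that $c=0$ or that $c>0$ almost everywhere. As $\Lambda\to\infty$, the worst-case number of iterations needed to reduce the residual by the factor $e^{-\sigma\Lambda}$ is $(\kappa+o(1))\Lambda$, where*

$$\theta(\kappa)=\begin{cases}\sigma+D_{\rm well},&c=0,\\ \sigma,&c>0.\end{cases}$$

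Thus, when $c=0$, a well of $B$ delays all exponential progress for about $\theta^{-1}(D_{\rm well})\Lambda$ steps. A hill lowers the rate through $\ell$ but causes no such delay. The formula $\theta(\kappa)=\int_0^\kappa\operatorname{arcsinh}(2x/\ell)\,dx$ has the same form as the integral bounds of [3]. Here the length $\ell$ replaces the eigenvalue density, and the shift by $D$ is an effect of nonnormality.

## Conclusion

For the BVP (1.1) with real bounded coefficients and $b\not\equiv0$, the superlinear rate of operator GMRES is set by the length $\ell$ of the indicator diagram of the numerator of the resolvent. For uniquely solvable problems, the rate is the same for ideal GMRES, worst-case GMRES, and almost every right-hand side. We computed $\ell$ when $b$ has one sign, when $c=0$, and for almost every positive multiple of a positive $c$.

The results concern $k$th roots and logarithms, so they do not determine subexponential factors. We have not identified the exceptional multiples in Theorem 2.5. Theorem 4.1 is proved for worst-case and ideal GMRES, and not for a fixed right-hand side.
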